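\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{The 20/60/20 rule without a benchmark: convex partitions of a Gaussian population with equal conditional covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The 20/60/20 rule cuts a Gaussian population into three parallel slabs with a common conditional covariance matrix. We ask which partitions into arbitrary convex cells have this property. For three cells we show that the 20/60/20 slabs are the only solution, so the linear benchmark need not be assumed. In general, a convex partition with equal covariance matrices that depends on $d$ linear benchmarks, and no fewer, has at least $3^{d/2}$ cells. This follows from an inequality between the entropy of a convex partition and the imbalance of its covariance matrices, which we show to be asymptotically sharp in high dimension. In particular, for the standard normal law on $\bR^d$ there are partitions into $\lfloor 3^{d/2}\rfloor$ convex cones, exponentially fewer than the $2^d$ orthants, whose covariance matrices are all within $o(1)$ of one third of the identity in operator norm. Thus the base $\sqrt3$ is optimal when an arbitrarily small tolerance is allowed.
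\end{abstract}

\begin{keyword}
20/60/20 rule \sep conditional covariance \sep multivariate normal distribution \sep convex partition \sep vector quantisation \sep optimal transport
\end{keyword}

\end{frontmatter}

\section{Introduction}

Dividing a homogeneous population into groups usually gives the groups different covariance matrices. Differences observed between clusters or market regimes may therefore be produced by the division alone, and it is useful to know which divisions are free of this effect. For a multivariate normal population, one such division was found in \cite{JawPit2016}. If the population is ranked by a linear combination of the margins, called a {\it benchmark}, and cut in proportions close to 20/60/20, then the three conditional covariance matrices coincide. This {\it 20/60/20 rule} underlies the normality test of \cite{JelPit2021} and the Gaussian dependence test of \cite{Woz2024}, which clusters the data by the rule and compares covariances across the clusters.

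Several ingredients of the rule have since been varied. We refer to \cite{JawPit2017} for more than three groups and for elliptical laws. Recently, \cite{BieJelPit2026} showed that 20/60/20 remains the only possible three-group ratio when variance is replaced by a dispersion measure from either of two broad classes. In all of these works the groups are determined by a single linear benchmark fixed in advance, so that Gaussian regression reduces the problem to one dimension. Clusters met in practice are seldom of this form. The cells produced by $k$-means, by linear discriminant rules, or by decision trees are convex, but typically depend on many linear combinations at once.

In this paper we drop the benchmark and ask which {\it convex} partitions of a Gaussian population have equal conditional covariance matrices. To our knowledge, this question has not been studied. Theorem~\ref{th:three} answers it completely for three cells: the 20/60/20 slabs are the only solution. With more cells there are solutions that use several benchmarks, such as the $2^d$ orthants formed by $d$ independent ones. One may then ask how many cells are needed to involve $d$ benchmarks. Linear algebra gives only $d+1$, while the orthants suggest $2^d$.

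Our main result, Theorem~\ref{th:main}, states that every convex partition with entropy $H$ that depends on exactly $d$ benchmarks satisfies
\[
\Lambda\geq \tfrac12\coth (H/d).
\]
Here $\Lambda\geq1$ is the imbalance index defined in \eqref{eq:Lambda}, which equals one precisely when the covariance matrices coincide. Equality of the matrices therefore requires at least $3^{d/2}$ cells. Theorem~\ref{th:sharp} shows that the inequality is asymptotically attained whenever its right-hand side is at least one, and that $\lfloor3^{d/2}\rfloor$ cells suffice for asymptotic equality of the matrices. For {\it exact} equality we do not determine the optimal number of cells, which lies between $3^{d/2}$ and $2^d$.

Partitions of Gaussian space have mostly been studied through quantities summed over the cells, such as perimeter or squared error; see \cite{MilNee2022} and \cite{GouLon2026}. Closer in spirit is the theorem of \cite{ZamFed1996} that optimal lattice quantisers have white error, but there the cells are congruent and carry the uniform measure. Our proofs draw on known tools. The lower bound combines the Neumann problem method, in the form of \cite{KolMil2017}, with the contraction theorem of \cite{Caf2000} and an entropy computation in the style of \cite{Tal1996}. The three-cell theorem uses the inequality of \cite{Ehr1983}. The extremal partitions come from the random spherical codes of rate--distortion theory, see \cite{Sak1968}; for these we control the covariance matrix of every single cell.

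The rest of the paper has the following structure. Section~\ref{S:prelim} fixes the notation and recalls the rule. Section~\ref{S:index} introduces the imbalance index, Section~\ref{S:main} states the results, and Section~\ref{S:examples} gives examples. All proofs are in \ref{app}.

\section{Preliminaries}\label{S:prelim}

Let $X\sim N_k(\mu,\Sigma)$, where $k\geq1$ and $\Sigma$ is positive definite. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\gamma$ for the standard Gaussian measure on $\bR^k$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and logarithms are natural.

\subsection{Linear benchmarks and the 20/60/20 rule}

A benchmark is a random variable $Y=\langle\alpha,X\rangle$ with a loading factor $\alpha\in\bR^k\setminus\{0\}$. For $q\in(0,1/2)$, the quantiles of $Y$ of orders $q$ and $1-q$ cut $\bR^k$ into three parallel slabs, two of which are half-spaces. The following is Theorem~1 in the arXiv version of \cite{JawPit2016}.

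\begin{theorem}[The 20/60/20 rule]\label{th:rule}
There is a number $\tilde q\approx0.198$, independent of $\mu$, $\Sigma$ and $\alpha$, such that the conditional covariance matrices of $X$ on the three slabs are equal if and only if $q=\tilde q$.
\end{theorem}

We call the three open slabs obtained for $q=\tilde q$ the {\it 20/60/20 split} of $Y$.

\subsection{Convex partitions}

A {\it convex partition} is a family $\cP=(P_1,\ldots,P_N)$ of $N\geq2$ non-empty, pairwise disjoint, open convex subsets of $\bR^k$, called {\it cells}, that cover $\bR^k$ up to a Lebesgue null set. We set
\[
p_i:=\bP[X\in P_i],\qquad \Sigma_i:=\cov[X\mid X\in P_i],\qquad \bar\Sigma:=\sum_{i=1}^Np_i\Sigma_i,
\]
and say that $\cP$ is an {\it equilibrium} if $\Sigma_1=\ldots=\Sigma_N$. The {\it entropy} and the {\it rank} of $\cP$ are
\[
H:=-\sum_{i=1}^Np_i\log p_i\leq\log N,\qquad
d:=k-\dim\{\theta\in\bR^k\colon P_i+\bR\theta=P_i\text{ for all }i\}.
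\]
In other words, $d$ is the least number of benchmarks whose values determine the cell. We always have $d\geq1$, and $d=1$ means that the cells are parallel slabs.

\section{Variance reduction and the imbalance of a convex partition}\label{S:index}

Conditioning a Gaussian vector on a convex set cannot increase the variance of a linear combination, see \cite{BraLie1976}. Thus $\Sigma-\Sigma_i\succeq0$. This matrix is the variance reduction achieved in the $i$th cell, and $\Sigma-\bar\Sigma$ is the average reduction. We define the {\it imbalance} of $\cP$ by
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(\cP):=\min\left\{\lambda\geq0\colon \Sigma-\Sigma_i\preceq\lambda(\Sigma-\bar\Sigma)\text{ for }i=1,\ldots,N\right\}.
\end{equation}
It is the largest factor, over all cells and linear combinations, by which a reduction exceeds the average one. Clearly $\Lambda\leq1/\min_ip_i$.

By Lemma~\ref{l:rank} below, $\Sigma-\bar\Sigma$ has rank $d\geq1$. Averaging the inequalities in \eqref{eq:Lambda} therefore gives $\Lambda\geq1$. If $\Lambda=1$, then the matrices $\Sigma_i-\bar\Sigma$ are positive semidefinite with average zero, so they vanish. Hence
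\[
\Lambda(\cP)=1\quad\Longleftrightarrow\quad\cP\text{ is an equilibrium}.
\]
None of $H$, $d$ and $\Lambda$ changes if the same invertible affine map is applied to $X$ and to the cells.

\begin{remark}[Relative and absolute tolerance]
The index $\Lambda$ measures differences relative to $\Sigma-\bar\Sigma$. Some such normalisation is needed in any bound involving the rank. Indeed, a small perturbation of the 20/60/20 split can have rank two while its covariance matrices stay close in absolute terms. A statement with absolute tolerance is given in Corollary~\ref{cor}.
\end{remark}

\section{Equilibria among convex partitions}\label{S:main}

We begin with three cells, where convexity forces both the benchmark and the ratio.

\begin{theorem}[Three cells]\label{th:three}
Let $X\sim N_k(\mu,\Sigma)$ with $\Sigma$ positive definite. A convex partition with three cells is an equilibrium if and only if, up to the order of the cells, it is the 20/60/20 split of some benchmark. Moreover, every convex partition with $N\geq3$ cells and rank $N-1$ satisfies $\Lambda>1.21$. In particular, this holds for every convex partition into three cells that are not parallel slabs.
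\end{theorem}

The main result covers any number of cells and any rank.

\begin{theorem}[Entropy and imbalance]\label{th:main}
Let $X\sim N_k(\mu,\Sigma)$ with $\Sigma$ positive definite. Every convex partition with $N$ cells, entropy $H$ and rank $d$ satisfies
\begin{equation}\label{eq:main}
\Lambda\geq\frac12\coth\frac Hd,\qquad\text{and hence}\qquad N\geq e^H\geq\left(\frac{2\Lambda+1}{2\Lambda-1}\right)^{d/2}.
\end{equation}
In particular, an equilibrium of rank $d$ has at least $3^{d/2}$ cells.
\end{theorem}

Together with the trivial bound, this gives $\Lambda\geq\max\{1,\frac12\coth(H/d)\}$. The next theorem shows that every point of this curve is approached in high dimension.

\begin{theorem}[Asymptotic sharpness]\label{th:sharp}
Fix $R>0$, put $D:=e^{-2R}$, and let $X\sim N_k(0,I)$. For all large $k$ there are a convex partition $\cP_k$ of rank $k$ into $N=\lfloor e^{Rk}\rfloor$ cones and unit vectors $u_1,\ldots,u_N$ such that, as $k\to\infty$,
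\begin{equation}\label{eq:sharp}
\max_i|Np_i-1|\to0,\qquad
\max_i\left\|\Sigma_i-D\,(I-u_iu_i^\top)-\frac{1-D}{2}\,u_iu_i^\top\right\|\to0,\qquad
\|\bar\Sigma-DI\|\to0.
\end{equation}
Consequently, $H/k\to R$ and $\Lambda(\cP_k)\to\max\{1,\frac12\coth R\}$. For $R=\frac12\log3$ we have $N=\lfloor3^{k/2}\rfloor$ and $\max_i\|\Sigma_i-\frac13I\|\to0$.
\end{theorem}

Formula \eqref{eq:sharp} explains the constant. Each cone has variance close to $D$ across its axis and close to $(1-D)/2$ along it, and these agree only for $D=1/3$. Theorem~\ref{th:main} says that no other choice of convex shapes can lower the resulting exponent. The two theorems can also be combined without reference to $\Lambda$ or to the rank.

\begin{corollary}\label{cor}
Let $X\sim N_k(0,I)$, $\beta\in(0,2/3)$ and $\varepsilon>0$. Let $N_k(\beta,\varepsilon)$ be the infimum of the number of cells over the convex partitions with $\Sigma_i\preceq(1-\beta)I$ and $\|\Sigma_i-\Sigma_j\|\leq\varepsilon$ for all $i,j$. Then
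\[
\left(\frac{3\beta+2\varepsilon}{\beta+2\varepsilon}\right)^{k/2}\leq N_k(\beta,\varepsilon)\leq3^{k/2},
\]
where the first inequality holds for all $k$ and the second for all $k\geq k_0(\beta,\varepsilon)$.
\end{corollary}

\begin{remark}[Exact equilibria]
The partitions in Theorem~\ref{th:sharp} are not claimed to be exact equilibria. We do not know whether an exact equilibrium of rank $d\geq3$ can have fewer than $2^d$ cells. Corollary~\ref{cor} shows that a lower bound $2^d$, if true, fails in high dimension under every fixed positive tolerance.
\end{remark}

\section{Examples}\label{S:examples}

In this section $X$ is standard normal. The orthants generated by $d$ coordinates form an equilibrium of rank $d$, in which each of these coordinates has conditional variance $1-2/\pi$. With Theorems~\ref{th:three} and~\ref{th:main}, this shows that the largest rank of an equilibrium with $2$, $3$, $4$ or $8$ cells is $1$, $1$, $2$ or $3$, respectively.

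The most symmetric competitor of the 20/60/20 split consists of three planar sectors of angle $2\pi/3$. Along the axis of a sector, the squared conditional mean is $27/(8\pi)$ and the conditional second moment is $1+3\sqrt3/(4\pi)$. By symmetry, $I-\bar\Sigma=\frac{27}{16\pi}I$. This gives $\Lambda=2-4\sqrt3/9\approx1.230$, so the constant $1.21$ in Theorem~\ref{th:three} is within two per cent of the best possible.

The Voronoi partition generated by $N$ affinely independent centres has rank $N-1$. For $N\geq3$, nearest-centre clusters of this kind therefore never share a covariance matrix, even though the population is a single Gaussian.

\begin{remark}[Role of convexity]
Cut the plane into nine equal sectors and colour them cyclically with three colours. Each colour class is a cone invariant under rotation by $2\pi/3$, so it has conditional mean $0$ and conditional covariance matrix $I$. Thus the characterisation in Theorem~\ref{th:three} fails for non-convex cells.
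\end{remark}

\appendix

\section{Auxiliary results and proofs}\label{app}

By affine invariance, we assume from now on that $X\sim N_k(0,I)$. For a non-empty open convex set $P\subseteq\bR^k$ we put
\[
p:=\gamma(P),\qquad m:=\bE[X\mid X\in P],\qquad C:=\cov[X\mid X\in P],\qquad B:=I-C,\qquad s:=\bE\left[|X|^2\mid X\in P\right],
\]
and write $\gamma_P$ for the conditional law. For a cell $P_i$ these quantities carry the index $i$. With $\bar B:=\sum_ip_iB_i=I-\bar\Sigma$, the laws of total expectation and total covariance give
\begin{equation}\label{eq:total}
\sum_ip_im_i=0,\qquad \sum_ip_is_i=k,\qquad \bar B=\sum_ip_im_im_i^\top.
\end{equation}

We use the following published results.

\begin{enumerate}
\item[(F1)] There is a $1$-Lipschitz map $T\colon\bR^k\to\overline P$, the gradient of a convex function, such that $T(X)$ has law $\gamma_P$. See \cite{Caf2000}, and \cite{FatGozPro2020} for a statement that covers restrictions to convex sets. Almost everywhere, $\nabla T$ is symmetric with eigenvalues in $(0,1]$, and the Monge--Amp\`ere equation
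\begin{equation}\label{eq:MA}
\log\det\nabla T(x)=\log p+\tfrac12\left(|T(x)|^2-|x|^2\right)
\end{equation}
holds, see \cite{McC1997}.

\item[(F2)] Let $P$ be convex and bounded with smooth boundary, and let $Lu:=\Delta u-\langle x,\nabla u\rangle$. If $u\in C^\infty(\overline P)$ has zero normal derivative on $\partial P$, then
\[
\int(Lu)^2\,d\gamma_P\geq\int\left(\|\nabla^2u\|_F^2+|\nabla u|^2\right)d\gamma_P.
\]
This is the weighted Reilly formula with its boundary term, non-negative by convexity, omitted; see \cite{KolMil2017}.

\item[(F3)] If $P$ is convex with $0<p<1$, then $t\mapsto\Phi^{-1}(\gamma(P-t\theta))$ is concave for every $\theta\in\bR^k$. This is the inequality of \cite{Ehr1983} applied to translates of $P$.

\item[(F4)] The normal hazard rate $h(x):=\phi(x)/\Phi(-x)$ satisfies $0<h'<1$ and $h''>0$ on $\bR$, see \cite{Sam1953}.

\item[(F5)] If martingale differences $\Delta_j$ are bounded in absolute value by $b$, and their conditional variances sum to at most $v$, then $\bP[|\sum_j\Delta_j|\geq t]\leq2\exp(-t^2/(2v+2bt))$ for $t>0$, see \cite{Fre1975}.
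\end{enumerate}

We first relate the rank of a partition to $\bar B$. The statement about a single set is known, see e.g.\ Section~3.2 in \cite{AlGGam2026}; we include a short proof.

\begin{lemma}\label{l:rank}
For a non-empty open convex set $P$ we have $B\succeq0$, and $B\theta=0$ if and only if $P+\bR\theta=P$. For a convex partition we have $d=\operatorname{rank}\bar B\leq N-1$.
\end{lemma}

\begin{proof}
By (F1) and the Gaussian Poincar\'e inequality,
\[
\theta^\top C\theta=\Var\langle\theta,T(X)\rangle\leq\bE|\nabla T(X)\theta|^2\leq|\theta|^2.
\]
Thus $B\succeq0$. If $B\theta=0$, then $|\nabla T\theta|=|\theta|$ almost everywhere. Since $0\preceq\nabla T\preceq I$, this forces $\nabla T\theta=\theta$ almost everywhere, and so $T(x+t\theta)=T(x)+t\theta$ for all $x$ and $t$. The closed convex set $\overline P$ then contains a line parallel to $\theta$, which gives $P+\bR\theta=P$. Conversely, if $P+\bR\theta=P$, then $\langle\theta,X\rangle$ is independent of $\{X\in P\}$. Hence $\theta^\top B\theta=0$ and $B\theta=0$.

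Finally, $\ker\bar B=\bigcap_i\ker B_i$, so $\operatorname{rank}\bar B=d$. The bound $d\leq N-1$ follows from \eqref{eq:total}.
\end{proof}

All cells are cylinders along $\ker\bar B$, and all $B_i$ vanish on this subspace. Projecting onto its orthogonal complement preserves $N$, $H$, $d$ and $\Lambda$. In lower bounds for $\Lambda$ we may thus assume that $k=d$, so that $\bar B$ is invertible. We then define
\begin{equation}\label{eq:lev}
\ell_i:=m_i^\top\bar B^{-1}m_i,\qquad\text{so that}\qquad\sum_ip_i\ell_i=d
\end{equation}
by \eqref{eq:total}. Both of our lower bounds rest on the following implication, valid for any $Q\geq0$:
\begin{equation}\label{eq:link}
\langle m_i,\theta\rangle^2\leq Q\,\theta^\top B_i\theta\ \text{ for all }\theta\in\bR^k\qquad\Longrightarrow\qquad\ell_i\leq\Lambda Q.
\end{equation}
Indeed, for $\theta=\bar B^{-1}m_i$ the hypothesis and $B_i\preceq\Lambda\bar B$ give $\ell_i^2\leq Q\Lambda\ell_i$.

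The next lemma expresses $\langle m,\theta\rangle$ through a vector field whose Sobolev norm is controlled by the variance reduction.

\begin{lemma}\label{l:field}
Let $P$ be a non-empty bounded open convex set with smooth boundary, and let $\theta\in\bR^k$. There is a smooth vector field $\xi$ on $\overline P$ such that
\begin{equation}\label{eq:field}
\langle x,\xi(x)\rangle-\tr\nabla\xi(x)=\langle m,\theta\rangle\quad\text{for }x\in\overline P,\qquad\text{and}\qquad
\int\left(|\xi|^2+\|\nabla\xi\|_F^2\right)d\gamma_P\leq\theta^\top B\theta.
\end{equation}
\end{lemma}

\begin{proof}
The function $\langle\theta,x-m\rangle$ has mean zero under $\gamma_P$. Hence the equation $Lu=-\langle\theta,x-m\rangle$ has a solution $u\in C^\infty(\overline P)$ with zero normal derivative. Put $\xi:=\theta-\nabla u$. Then
\[
\langle x,\xi\rangle-\tr\nabla\xi=\langle\theta,x\rangle+Lu=\langle\theta,m\rangle.
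\]
We have $\int(Lu)^2d\gamma_P=\theta^\top C\theta$, and integration by parts gives
\[
\int\langle\theta,\nabla u\rangle\,d\gamma_P=-\int\langle\theta,x\rangle Lu\,d\gamma_P=\theta^\top C\theta.
\]
Using (F2), we conclude that
\[
\int\left(|\xi|^2+\|\nabla\xi\|_F^2\right)d\gamma_P=|\theta|^2-2\theta^\top C\theta+\int\left(|\nabla u|^2+\|\nabla^2u\|_F^2\right)d\gamma_P\leq|\theta|^2-\theta^\top C\theta.\qedhere
\]
\end{proof}

We now prove the key estimate for a single convex set. For $a\in[0,1]$, let $F_a(v):=(2-ae^v)^2$. Since $F_a''(v)=4ae^v(ae^v-1)$, this function is concave on $(-\infty,0]$.

\begin{proposition}\label{pr:cell}
Let $P\subseteq\bR^k$ be non-empty, open and convex, and let $a\in[0,1]$. Put
\[
v:=\frac1k\left(\log p+\frac{s-k}2\right),\qquad Q:=s+(a^2-3)k+kF_a(v).
\]
Then $v\leq0$, $Q\geq0$, and $\langle m,\theta\rangle^2\leq Q\,\theta^\top B\theta$ for all $\theta\in\bR^k$.
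\end{proposition}

\begin{proof}
The indicator of $P$ is an almost everywhere limit of indicators of bounded open convex sets with smooth boundary. Along such a sequence $p$, $m$, $C$ and $s$ converge by dominated convergence. We may therefore assume that $P$ is bounded and smooth.

Take $\xi$ from Lemma~\ref{l:field} and extend it smoothly, with compact support, to $\bR^k$. Take $T$ from (F1), and abbreviate $T(X)$ and $\nabla T(X)$ to $T$ and $\nabla T$. The maps $T$ and $\xi\circ T$ are Lipschitz, so Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\bE\langle X,T\rangle=\bE\tr\nabla T,\qquad\bE\langle X,\xi(T)\rangle=\bE\tr\left(\nabla\xi(T)\nabla T\right).
\end{equation}
We evaluate the identity in \eqref{eq:field} at $T$, take expectations, and use the second formula in \eqref{eq:stein}. This yields
\[
\langle m,\theta\rangle=\bE\langle T-aX,\xi(T)\rangle+\bE\tr\left(\nabla\xi(T)(a\nabla T-I)\right).
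\]
Since $T$ has law $\gamma_P$, the Cauchy--Schwarz inequality and \eqref{eq:field} give
\[
\langle m,\theta\rangle^2\leq Q_0\,\theta^\top B\theta,\qquad\text{where}\quad Q_0:=\bE|T-aX|^2+\bE\|a\nabla T-I\|_F^2\geq0.
\]
Let $\lambda_1,\ldots,\lambda_k\in(0,1]$ be the eigenvalues of $\nabla T$. From $\bE|T|^2=s$ and the first formula in \eqref{eq:stein}, we get
\[
Q_0=s+a^2k+\bE\sum_{j=1}^k\left(a^2\lambda_j^2-4a\lambda_j+1\right)=s+(a^2-3)k+\bE\sum_{j=1}^kF_a(\log\lambda_j).
\]
By \eqref{eq:MA}, we have $\frac1k\bE\sum_j\log\lambda_j=v$. Hence $v\leq0$, and Jensen's inequality gives $Q_0\leq Q$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{th:main}}]
Assume that $k=d$, and put $R:=H/d>0$. Let $v_i$ and $Q_i$ be the quantities from Proposition~\ref{pr:cell} for the cell $P_i$, with a common $a\in[0,1]$. By \eqref{eq:total}, we have $\sum_ip_iv_i=-R$. Using \eqref{eq:total} again and the concavity of $F_a$, we obtain
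\[
\frac1d\sum_ip_iQ_i\leq a^2-2+F_a(-R)=2-4ae^{-R}+a^2\left(1+e^{-2R}\right).
\]
For $a=1/\cosh R$, the right-hand side equals $2\tanh R$. Now \eqref{eq:lev} and \eqref{eq:link} give
\[
d=\sum_ip_i\ell_i\leq\Lambda\sum_ip_iQ_i\leq2\Lambda d\tanh R.
\]
This is the first inequality in \eqref{eq:main}. It is equivalent to $e^{2R}\geq(2\Lambda+1)/(2\Lambda-1)$, which gives the remaining claims.
\end{proof}

For $N=3$ and $d=2$, the bound $N\geq3^{d/2}$ just fails to exclude an equilibrium. We therefore use a second estimate for a single set, which is the infinitesimal form of (F3). Write $g(x):=h(x)-x$. Then $h'=hg$, so (F4) shows that $g$ is positive and decreasing.

\begin{lemma}\label{l:ehr}
Let $P$ be open and convex with $p=\Phi(-x)$ for some $x\in\bR$. Then $\langle m,\theta\rangle^2\leq\frac{h(x)}{g(x)}\,\theta^\top B\theta$ for all $\theta\in\bR^k$.
\end{lemma}

\begin{proof}
Let $f(t):=\gamma(P-t\theta)=\int_Pe^{t\langle\theta,y\rangle-t^2|\theta|^2/2}\,\gamma(dy)$. Then
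\[
f'(0)=p\langle m,\theta\rangle,\qquad f''(0)=p\left(\langle m,\theta\rangle^2-\theta^\top B\theta\right).
\]
By (F3), $f=\Phi\circ w$ with $w$ smooth and concave and $w(0)=-x$. Therefore
\[
f''(0)\leq x\phi(x)w'(0)^2=xf'(0)^2/\phi(x).
\]
Dividing by $p$ and using $\phi(x)/p=h(x)$, we get $(1-x/h(x))\langle m,\theta\rangle^2\leq\theta^\top B\theta$, as claimed.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{th:three}}]
First, let $N\geq3$ and $d=N-1$, and assume that $k=d$. By \eqref{eq:total}, the $N\times N$ matrix with rows $\sqrt{p_i}\,(1,m_i^\top\bar B^{-1/2})$ has orthonormal columns. Its rows are then unit vectors, so $\ell_i=(1-p_i)/p_i$ for every $i$.

Choose a cell with $p_i\leq1/3$ and write $p_i=\Phi(-x)$, where $x\geq x_0:=\Phi^{-1}(2/3)$. Lemma~\ref{l:ehr} and \eqref{eq:link} give
\[
\Lambda\geq\frac{\Phi(x)}{\Phi(-x)}\cdot\frac{g(x)}{h(x)}=\frac{g(x)}{h(-x)}=:J(x).
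\]
From $h''=h\,(g^2+g')>0$ we get $g'/g>-g$. Thus, for $x\geq0$,
\[
(\log J)'(x)=\frac{g'(x)}{g(x)}+g(-x)>g(-x)-g(x)\geq0.
\]
Since $x_0<0.43073$ and $\phi(x_0)>0.36359$, it follows that
\[
\Lambda\geq J(x_0)=2-\frac{2x_0}{3\phi(x_0)}>1.21.
\]

Second, let $N=3$. By Lemma~\ref{l:rank}, the rank is $1$ or $2$, and we have just seen that an equilibrium cannot have rank $2$. Its cells are therefore $\{Y<-y\}$, $\{-y<Y<z\}$ and $\{Y>z\}$ for a standard normal benchmark $Y$ and some $-y<z$. The conditional variances of $Y$ on the outer cells are $1-h'(y)$ and $1-h'(z)$, so $y=z$ by (F4). Theorem~\ref{th:rule} now identifies the partition as the 20/60/20 split of $Y$. It also gives the converse implication.
\end{proof}

We turn to the construction. Fix $R>0$, and put $D:=e^{-2R}$, $\rho:=\sqrt{1-D}$ and $N:=\lfloor e^{Rk}\rfloor$. Below, $k$ is large and $c$ denotes positive constants that depend only on $R$. Let $\sigma$ be the uniform probability measure on the unit sphere $\bS\subset\bR^k$, and let
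\[
G(t):=\sigma\{\omega\in\bS\colon\omega_1>t\}.
\]
The density of $\omega_1$ is proportional to $(1-t^2)^{(k-3)/2}$. It is log-concave, so $\psi:=-\log G$ is convex on $(-1,1)$. The same formula gives
\begin{equation}\label{eq:cap}
\tfrac1k\log G(t)\to\tfrac12\log(1-t^2),\qquad t\in[0,1).
\end{equation}
In particular, for fixed $t$, the product $NG(t)$ grows exponentially if $t<\rho$ and is exponentially small if $t>\rho$.

Let $U_1,\ldots,U_N$ be independent with law $\sigma$, and define
\[
P_i:=\{x\in\bR^k\colon\langle x,U_i\rangle>\langle x,U_j\rangle\text{ for all }j\neq i\}.
\]
Almost surely $U_i\in P_i$ for all $i$, and these cones form a convex partition. Given $U_i=u$, the expectation of the random measure $N\sigma(\,\cdot\cap P_i)$ is
\[
\nu_u(d\omega):=N\left(1-G(\langle\omega,u\rangle)\right)^{N-1}\sigma(d\omega).
\]
This is a probability measure, under which $M:=\langle\omega,u\rangle$ has distribution function $(1-G)^N$. We first compute the covariance matrix of this averaged cell, and then show that every cell is close to it.

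\begin{lemma}\label{l:mean}
Let $\omega$ have law $\nu_u$, and let $\chi$ be independent of $\omega$ and distributed as $|X|$. Then, uniformly in $u\in\bS$,
\[
\left\|\cov[\chi\omega]-D\,(I-uu^\top)-\tfrac{1-D}2\,uu^\top\right\|\to0,\qquad k\to\infty.
\]
\end{lemma}

\begin{proof}
Define $t_k$ by $G(t_k)=1/N$. By \eqref{eq:cap}, we have $t_k\to\rho$. The variable $V:=NG(M)$ has density $(1-v/N)^{N-1}\leq e^{-v/2}$ on $(0,N)$, so $\bE\log^2V$ is bounded in $k$. By convexity, the slope of $\psi$ on $[\rho/2,1)$ is at least $(\psi(\rho/2)-\psi(0))/(\rho/2)\geq ck$. Hence, on $\{M\geq\rho/2\}$,
\[
ck\,|M-t_k|\leq|\psi(M)-\psi(t_k)|=|\log V|.
\]
Also, $\bP[M<\rho/2]\leq\exp(-NG(\rho/2))\leq\exp(-e^{ck})$. Thus $\bE(M-t_k)^2=O(k^{-2})$, which gives $\bE M\to\rho$ and $k\Var M\to0$.

The measure $\nu_u$ is invariant under the orthogonal maps that fix $u$, and $\bE\chi^2=k$. Therefore
\[
\cov[\chi\omega]=\frac{k\,(1-\bE M^2)}{k-1}\,(I-uu^\top)+\left(k\Var M+(\bE M)^2\Var\chi\right)uu^\top.
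\]
As $\Var\chi\to1/2$, the two coefficients tend to $1-\rho^2=D$ and $\rho^2/2=(1-D)/2$.
\end{proof}

\begin{lemma}\label{l:conc}
With probability tending to one as $k\to\infty$, we have
\[
\left|N\int_{P_i\cap\bS}f\,d\sigma-\int f\,d\nu_{U_i}\right|\leq3k^{-3}
\]
simultaneously for all $i\leq N$ and all monomials $f$ in $\omega_1,\ldots,\omega_k$ of degree at most two.
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1)$ with $1-\tau^2<D^2$. By \eqref{eq:cap}, we have $N^2G(\tau)\leq e^{-ck}$. Hence the event
\[
E:=\{\langle U_i,U_j\rangle\leq\tau\text{ for all }i\neq j\}
\]
has probability tending to one. Now fix $i$ and $f$, note that $|f|\leq1$ on $\bS$, and condition on $U_i=u$.

First, we localise the cell to a cap. Define $r_k$ by $G(r_k)=k^2/N$, so that $r_k\to\rho$, and let $K:=\{\omega\in\bS\colon\langle\omega,u\rangle>r_k\}$. Then
\begin{equation}\label{eq:out}
\bE\left[N\sigma\left((P_i\cap\bS)\setminus K\right)\right]=\nu_u(\bS\setminus K)=(1-k^2/N)^N\leq e^{-k^2}.
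\end{equation}
By Markov's inequality, $N\sigma((P_i\cap\bS)\setminus K)\leq k^{-3}$ outside an event of probability at most $k^3e^{-k^2}$.

Second, we bound the part of $K$ that one competing point can remove. For $y\in\bS$ with $\langle u,y\rangle\leq\tau$, let
\[
A(y):=\{\omega\in K\colon\langle\omega,y\rangle\geq\langle\omega,u\rangle\},
\]
and let $A(y):=\emptyset$ for the remaining $y$. Put $b(y):=N\sigma(A(y))$. If $\omega\in A(y)$, then $\langle\omega,u+y\rangle>2r_k$ and $|u+y|\leq\sqrt{2+2\tau}$. Since $r_k\sqrt{2/(1+\tau)}$ converges to a number larger than $\rho$, we obtain
\begin{equation}\label{eq:b}
\eta:=\sup_yb(y)\leq NG\left(r_k\sqrt{2/(1+\tau)}\right)\leq e^{-ck},\qquad
\int b\,d\sigma\leq N\int_KG(\langle\omega,u\rangle)\,\sigma(d\omega)\leq\frac{k^4}N.
\end{equation}

Third, we consider the random variable
\[
W:=N\int_{K\setminus\bigcup_{j\neq i}A(U_j)}f\,d\sigma,
\]
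which equals $N\int_{P_i\cap K}f\,d\sigma$ on $E$. For $\omega\in K$, the probability that $\omega\in A(U_j)$ differs from $G(\langle\omega,u\rangle)$ by at most $G(\tau)$. The function $z\mapsto(1-z)^{N-1}$ is $N$-Lipschitz on $[0,1]$, and $N\sigma(K)=k^2$. Together with \eqref{eq:out}, this gives
\begin{equation}\label{eq:bias}
\left|\bE W-\int f\,d\nu_u\right|\leq k^2NG(\tau)+e^{-k^2}\leq k^{-3}.
\end{equation}

Reveal the points $U_j$, $j\neq i$, one at a time. Let $(\cF_j)$ be the resulting filtration, and let $\Delta_j$ be the martingale differences of $W$. Define $W_j$ in the same way as $W$, but with $A(U_j)$ omitted from the union. Then $W_j$ does not depend on $U_j$, and $|W-W_j|\leq b(U_j)$. Hence
\[
\Delta_j=\zeta_j-\bE[\zeta_j\mid\cF_{j-1}],\qquad\text{where}\quad\zeta_j:=\bE[W-W_j\mid\cF_j]\quad\text{and}\quad|\zeta_j|\leq b(U_j).
\]
By \eqref{eq:b}, we have $|\Delta_j|\leq2\eta$, and the conditional variances sum to at most $N\int b^2d\sigma\leq\eta k^4$. Now (F5) yields
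\[
\bP\left[|W-\bE W|>k^{-3}\right]\leq2\exp\left(-\tfrac16k^{-10}e^{ck}\right).
\]

There are at most $N(k+1)^2$ pairs $(i,f)$. Both the last bound and $k^3e^{-k^2}$ still tend to zero after multiplication by this number. On $E$, and outside all the exceptional events, the localisation error, the bias \eqref{eq:bias} and the deviation $|W-\bE W|$ are each at most $k^{-3}$. This proves the lemma.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{th:sharp}}]
By independence, $\bE\|\frac1N\sum_iU_iU_i^\top-\frac1kI\|_F^2\leq1/N$. For large $k$, we can therefore fix a realisation $(u_i)$ of $(U_i)$ with distinct points, for which the conclusion of Lemma~\ref{l:conc} holds and $\|\frac1N\sum_iu_iu_i^\top\|\leq2/k$.

The cells are cones, and $|X|$ is independent of $X/|X|$. Thus $p_i=\sigma(P_i\cap\bS)$, and the choice $f=1$ gives $\max_i|Np_i-1|\leq3k^{-3}$. The remaining monomials show that the first and second moments of $X/|X|$ given $X\in P_i$ differ from those of $\nu_{u_i}$ by $O(k^{-3})$. Given $X\in P_i$, the radius $|X|$ is still distributed as $\chi$ and independent of the direction. Since $(\bE\chi)^2\leq\bE\chi^2=k$, each entry of $\Sigma_i$ is within $O(k^{-2})$ of the corresponding entry of the matrix $\cov[\chi\omega]$ from Lemma~\ref{l:mean} with $u=u_i$. The two matrices thus differ by $O(k^{-1})$ in operator norm, uniformly in $i$. This proves the second limit in \eqref{eq:sharp}. The third follows by averaging, because $\|\sum_ip_iu_iu_i^\top\|\leq4/k$.

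In particular, $\|\bar B-(1-D)I\|\to0$, so the rank equals $k$ for large $k$ by Lemma~\ref{l:rank}. The largest eigenvalue of $B_i$ tends to $\max\{1-D,(1+D)/2\}$, uniformly in $i$. Hence
\[
\Lambda(\cP_k)\to\max\left\{1,\frac{1+D}{2(1-D)}\right\}=\max\left\{1,\tfrac12\coth R\right\}.
\]
The first limit in \eqref{eq:sharp} gives $H/k\to R$. Finally, for $R=\frac12\log3$ we have $D=(1-D)/2=1/3$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor}}]
An admissible partition has $\bar B\succeq\beta I$, so its rank is $k$. Moreover,
\[
B_i\preceq\bar B+\varepsilon I\preceq(1+\varepsilon/\beta)\bar B,
\]
so $\Lambda\leq1+\varepsilon/\beta$. The lower bound now follows from \eqref{eq:main}. Since $1/3<1-\beta$, the partitions from Theorem~\ref{th:sharp} with $R=\frac12\log3$ are admissible for large $k$. This gives the upper bound.
\end{proof}

\end{document}
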